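\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\var}{\operatorname{Var}}

\title{Markov Chains Versus Independent Samples in Smooth Dual Distances:\\ A Comparison for Every Invariant Measure}
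\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the empirical measure of a Markov chain on $\R^d$ that is contractive in the $1$-Wasserstein distance with rate $\kappa$. The error is measured against test functions with $s$ bounded derivatives. We prove that $n$ steps of the chain are as accurate as $\lceil(1-\kappa)n\rceil$ independent samples from the same invariant measure, up to a factor $\log^* n$ and a term of order $1/n$ due to the initial distribution. This holds for every $s$ and every invariant measure with a first moment. The constant does not depend on the measure, and no smoothness of the kernel is required. For each measure there is a chain that attains the bound up to the factor $\log^* n$. We also determine the optimal exponent of convergence under a moment condition of any order $q>1$.
\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification---}} 60B10, 60J05, 65C05\\
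\textbf{\textit{Keywords---}} Empirical Measure, Markov Chains, Dual Distances, Comparison Inequalities

\section{Introduction and main results}

\subsection{Empirical measures}

Given a Markov chain $X_0,X_1,\ldots$ on $\R^d$ with invariant measure $\mu$, we ask how well $\mu$ is approximated by
\[
\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}.
\]
For $s\in\N$ let $C^s_1$ consist of the functions $f\colon\R^d\to\R$ that have Lipschitz derivatives of order $s-1$ and whose partial derivatives of orders $1,\ldots,s$ are bounded by $1$ almost everywhere. We use the distances
\[
d_s(\mu,\nu)=\sup\nolimits_{f\in C^s_1}|\mu(f)-\nu(f)|.
\]
Up to factors depending on $d$, these are the distances in Riekert~\cite{Riekert}, and $d_1$ is the Wasserstein distance $W_1$. Our main interest is in $s\ge2$. The natural benchmark is the error of independent samples $Y_1,Y_2,\ldots$ from $\mu$,
\[
e_s(N)=\E\, d_s\Bigl(\mu,\frac1N\sum_{i=1}^N\delta_{Y_i}\Bigr).
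\]
Upper bounds for $e_s(N)$ are given in \cite{Dudley,AKT,DSS,FG,BL} for $s=1$, and in \cite{Kloeckner,Schreuder} for general $s$ and compact support.

For Markov chains, Boissard \& Le Gouic~\cite{BLG} and Fournier \& Guillin~\cite{FG} obtain Wasserstein rates under $L^2$ mixing conditions. Kloeckner~\cite{Kloeckner} assumes only contractivity in $W_1$. On a compact set he bounds $\E\,d_s(\mu,\mu_n)$ by $n^{-\min\{1/2,s/d\}}$ times a power of $\log n$. Riekert~\cite{Riekert} extends this to $\R^d$ by truncation, with a smaller exponent if only finitely many moments are bounded. These two papers are the closest to ours. More recent results on Wasserstein distances, mostly in continuous time, are due to Wang~\cite{Wang}, Schilling, Wang, Wu \& Zhu~\cite{SWWZ}, and Pag\`es \& Panloup~\cite{PP}.

The bounds in \cite{Kloeckner,Riekert} describe the worst invariant measure in a class. For a particular $\mu$ the error $e_s(N)$ can be much smaller, since it depends on the tails of $\mu$ and on its geometry at all scales. We show that the chain keeps up with $e_s(N)$ for each individual $\mu$. The obstacle for $s\geq 2$ is that a kernel which contracts $W_1$ need not contract $d_s$. It need not even map smooth functions to differentiable ones.

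\subsection{Contractive Markov chains}

Write $\cP_1$ for the probability measures on $\R^d$ with a finite first moment. The chain has transition kernel $P$, with $P(x,\cdot)\in\cP_1$ for all $x$, and an arbitrary initial distribution $\gamma_0\in\cP_1$. We work under the hypothesis of \cite{Kloeckner,Riekert}.

\begin{assumption}\label{ass:contr}
For some $D\ge1$ and $\kappa\in(0,1)$,
\[
W_1(P^t(x,\cdot),P^t(y,\cdot))\le D\kappa^t|x-y|\qquad(t\in\N,\ x,y\in\R^d).
\]
\end{assumption}

For $D=1$ this is positive curvature as defined by Ollivier~\cite{Ollivier}. It is well known that the assumption gives a unique invariant measure $\mu\in\cP_1$, and that $W_1(\gamma_0P^t,\mu)\le D\kappa^tW_1(\gamma_0,\mu)$; see \cite[Section 1.2]{Riekert}.

\subsection{Rate of convergence in expectation}

Put
\[
n'=(1-\kappa)n,\qquad N=\lceil n'\rceil .
\]
Let $\log^{(k)}$ be the $k$-fold iterate of $x\mapsto\max\{1,\log x\}$, and let $\log^*x$ be the least $k\ge1$ with $\log^{(k)}x=1$. Unless stated otherwise, the constants hidden in $\lesssim$ and the constants $C$ depend only on $d$, $s$ and $D$.

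\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:contr} hold and let $s,n\in\N$.
\begin{enumerate}[(i)]
\item With no further condition on $\mu$,
\[
\E\, d_s(\mu,\mu_n)\lesssim(\log^*N)\,e_s(N)+\frac{W_1(\gamma_0,\mu)}{n'} .
\]
\item If $\mu$ has a finite moment of some order $q>2$, then for every $k\in\N$
\[
\E\, d_s(\mu,\mu_n)\lesssim k\,e_s(N)+C_{k,\mu}\frac{\log^{(k)}N}{\sqrt N}+\frac{W_1(\gamma_0,\mu)}{n'},
\]
where $C_{k,\mu}$ depends only on $k$, $d$ and $\mu$.
\end{enumerate}
\end{theorem}

In the situation of (ii), the factor $\log^*N$ can thus be replaced by a constant as soon as $\sqrt Ne_s(N)$ grows at least like some iterated logarithm. For $s\ge2$ we do not know whether it can be removed for all $\mu$. As an example, suppose that the support of $\mu$ can be covered by $O(\eps^{-a})$ balls of radius $\eps$, for some real $a>2s$. Then $e_s(N)=O(N^{-s/a})$ by \eqref{eq:besov} below, and (ii) gives the same rate for the chain, whatever the ambient dimension.

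Apart from the factor $\log^*N$, the leading term in (i) cann't be lowered for any $\mu$, $\kappa$ or $n$.

\begin{prop}\label{prop:lower}
For every $\mu\in\cP_1$ and $\kappa\in(0,1)$ there is a stationary chain with invariant measure $\mu$ that satisfies Assumption~\ref{ass:contr} with $D=1$ and has $\E\,d_s(\mu,\mu_n)\ge e_s(N)/8$ for all $s,n\in\N$.
\end{prop}

To prove Theorem~\ref{thm:main} we cut test functions into pieces supported on small cubes. The pieces can be chosen separately, so correlations between different cubes do not matter. Within one cube the chain is comparable to an independent sample, unless it returns to the cube too quickly. The key point is that contractivity allows very few such cubes (Lemma~\ref{lem:sticky}). This lets us treat all scales between $2^{-T}$ and $T^{-6}$ at once, and $O(\log^*N)$ ranges of this kind suffice. To pass to $\R^d$ we watch the chain only while it is in a given annulus, and show that the resulting chain is again contractive.

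Several tools are classical. The expansion of test functions follows the decomposition method of \cite{Kloeckner}, and the local pieces come from a Whitney-type construction \cite{Stein}. Dyadic annuli are used as in \cite{DSS,FG}. The condition on returns resembles Leadbetter's condition $D'$ from extreme value theory \cite{LLR}. We also use Bernstein's blocking, the martingale approximation of Gordin \& Lif\v sic~\cite{GL}, and standard symmetrization, Poissonization and multiplier arguments \cite{LT,VW}.

\subsection{Rates under moment conditions}

The same estimates give explicit rates, without the factor $\log^*N$.

\begin{assumption}\label{ass:mom}
We have $\int\Phi(|x|)\,\dx\mu\le1$ for a convex, non-decreasing function $\Phi\colon[0,\infty)\to[0,\infty]$ such that $\Phi(0)=0$ and $\Phi(x)/x\to\infty$ as $x\to\infty$.
\end{assumption}

In \cite{Riekert} this is required of the law of every $X_n$, which implies Assumption~\ref{ass:mom} and a bound on $W_1(\gamma_0,\mu)$. Define
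\[
G_{d,r}(N)=
\begin{cases}
N^{-r/d},& d>2r,\\
(\log(2N)/N)^{1/2},& d=2r,\\
N^{-1/2},& d<2r.
\end{cases}
\]

\begin{theorem}\label{thm:mom}
Let Assumptions~\ref{ass:contr} and~\ref{ass:mom} hold, and allow the constants to depend also on $\Phi$.
\begin{enumerate}[(i)]
\item For all $r\in\{1,\ldots,s\}$ and $n\in\N$,
\[
\E\,d_s(\mu,\mu_n)\lesssim\inf_{R\ge1}\Bigl[R^rG_{d,r}(N)+\frac{R}{\Phi(R)}\Bigr]+\frac{W_1(\gamma_0,\mu)}{n'} .
\]
\item Let $\Phi(x)=cx^q$ with $c>0$ and $q>1$, and put
\[
\beta=\min\Bigl\{\frac12,\ \frac sd,\ \frac q{d+q},\ \frac{q-1}q\Bigr\}.
\]
If only one of the four numbers equals $\beta$, the infimum in (i) can be replaced by $N^{-\beta}$. In all cases it can be replaced by $C_bN^{-b}$, for any $b<\beta$. If $d=2s<q$, it can be replaced by $G_{d,s}(N)$.
\item For every $q>1$ and $N\in\N$ there is a measure $\mu$ with $\int|x|^q\,\dx\mu\le1$ and $e_s(N)\gtrsim N^{-\beta}$.
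\end{enumerate}
\end{theorem}

Part (i) is \cite[Theorem 1.2]{Riekert} with the logarithms removed for $d\ne2r$, and with $\log N$ reduced to $\sqrt{\log N}$ for $d=2r$. By (iii) and Proposition~\ref{prop:lower}, the exponent $\beta$ is optimal. The exponent in \cite[Corollary 1.3]{Riekert} is
\[
\max_{r\le s}\ \min\Bigl\{\frac12,\frac rd\Bigr\}\frac{q-1}{q+r-1}.
\]
For $d=3$ and $s=q=2$, for instance, it equals $1/6$, whereas $\beta=2/5$. If $\mu$ has an exponential moment, then (ii) with $q$ large gives the rate $G_{d,s}(N)$.

\section{Proofs}

\subsection{Auxiliary statements}

A kernel $K$ on a closed set $E\subseteq\R^d$ is called a $\theta$-contraction if $W_1(K(x,\cdot),K(y,\cdot))\le\theta|x-y|$ for $x,y\in E$. By Kantorovich duality this means that $\Lip(Kh)\le\theta\Lip(h)$ for all $h$. If $\nu$ is its invariant measure, then
\begin{equation}\label{eq:mix}
|K^th(x)-\nu(h)|\le\theta^t\Lip(h)\int|x-y|\,\dx\nu(y).
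\end{equation}

\begin{lemma}[{\cite[Lemma 2.9]{Riekert}}]\label{lem:lip}
Let $(Z_i)$ be a Markov chain whose kernel is a $\theta$-contraction, $\theta<1$. If $F$ is $L$-Lipschitz in each of its arguments, then $x\mapsto\E^xF(Z_0,\ldots,Z_m)$ is $L/(1-\theta)$-Lipschitz.
\end{lemma}

We denote by $\eps_i$ independent random signs and by $g_i$ independent standard Gaussian variables, independent of everything else. For independent integrable random vectors $U_i$ and any seminorm, we use the inequalities
\begin{gather*}
\E\Bigl\|\sum(U_i-\E U_i)\Bigr\|\le2\,\E\Bigl\|\sum\eps_iU_i\Bigr\|\lesssim\E\Bigl\|\sum g_iU_i\Bigr\|,\\
\E\Bigl\|\sum\eps_i(U_i-\E U_i)\Bigr\|\le2\,\E\Bigl\|\sum(U_i-\E U_i)\Bigr\|,
\end{gather*}
see \cite[Chapters 4 and 6]{LT}. Jensen's inequality shows that $Ne_s(N)$ is non-decreasing and, by averaging over subsamples, that $e_s(N)$ is non-increasing.

For a finite measure $\lambda$ let $\Pi_\lambda=\sum_i\eps_i\delta_{x_i}$, where $(x_i)$ is a Poisson process of intensity $\lambda$.

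\begin{lemma}\label{lem:poi}
Let $\|\sigma\|=\sup_{f\in S}|\sigma(f)|$ for a class $S$ of continuous functions.
\begin{enumerate}[(i)]
\item The map $\lambda\mapsto\E\|\Pi_\lambda\|$ is non-decreasing and subadditive.
\item Let $\Xi_1,\ldots,\Xi_m$ be independent random measures, each of which is zero or a Dirac mass. If $\sum\E\Xi_i\le\lambda$, then $\E\|\sum\eps_i\Xi_i\|\le2\E\|\Pi_\lambda\|$.
\item If $Y_1,\ldots,Y_m$ are independent with law $\nu$, then $\frac12\E\|\Pi_{m\nu}\|\le\E\|\sum\eps_i\delta_{Y_i}\|\le2\E\|\Pi_{m\nu}\|$.
\item If $h=1$ on a set $A$, then $\E|\Pi_\lambda(h)|\gtrsim\min\{\lambda(A),\lambda(A)^{1/2}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Deleting terms from a sum with independent signs does not increase the expected norm. Together with the superposition of Poisson processes this gives (i).

For (ii), delete each $\Xi_i$ independently with probability $1/2$. By Jensen's inequality at least half of the expected norm remains. A Poisson process with intensity $\E\Xi_i$, of mass $p\le1$, is nonempty with probability $1-e^{-p}\ge p/2$. So the thinned $\Xi_i$ can be realized as a part of it, and (ii) follows.

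The upper bound in (iii) is a case of (ii). For the lower bound, split the $M$ Poisson points into $\lceil M/m\rceil$ groups of size at most $m$, and note that $\E\lceil M/m\rceil\le2$.

In (iv) we may restrict $\lambda$ to $A$, by (i). With $u=\lambda(A)$, the second and fourth moments of $\Pi_\lambda(h)$ are then $u$ and $u+3u^2$. H\"older's inequality gives $\E|\Pi_\lambda(h)|\ge u^{3/2}(u+3u^2)^{-1/2}$.
\end{proof}

\subsection{Independent samples on a bounded set}\label{sec:iid}

In this subsection and the next, $\nu$ is a probability measure on a closed subset $E$ of the closed ball $B(0,4)$. To accommodate later rescalings we fix $\rho\ge1$ and use the class
\[
\cS=\cS_\rho=\{f\colon\|f\|_\infty\le1,\ \|\nabla^lf\|_\infty\le\rho^{l-1}\text{ for }1\le l\le s\}.
\]
No constant will depend on $\rho$ or $\nu$. For a signed measure $\sigma$ and a linear operator $A$, put $\|\sigma\|=\sup_{f\in\cS}|\sigma(f)|$ and $\|\sigma A\|=\sup_{f\in\cS}|\sigma(Af)|$. For real $m>0$ let $\cR(m)=\E\|\Pi_{m\nu}\|$. Since $1\in\cS$,
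\begin{equation}\label{eq:root}
\cR(m)\gtrsim\min\{m,\sqrt m\}.
\end{equation}

We first decompose the functions in $\cS$. For $j\ge0$ set
\[
\omega_j=2^{-j}\min\{1,\rho2^{-j}\}^{s-1},
\]
so that $\omega_0=1$ and $2^{-s}\omega_j\le\omega_{j+1}\le\omega_j/2$. Call a function $h$ \emph{$j$-small} if
\[
|h|\lesssim\omega_j,\qquad|\nabla^lh|\lesssim\rho^{l-1}\min\{1,\rho2^{-j}\}^{s-l}\quad(1\le l\le s).
\]
These bounds are non-increasing in $j$, and they imply $h\in C\cS$. From one order of derivative to the next they grow by a factor of at least $2^j$. Hence $\phi h$ is again $j$-small whenever $|\nabla^l\phi|\lesssim2^{jl}$ for $0\le l\le s$.

Let $\cD_j$ be the set of half-open dyadic cubes of side $2^{-j}$. For $Q\in\cD_j$ let $x_Q$ be its center, and for odd $a$ let $aQ$ be the concentric union of $a^d$ cubes of $\cD_j$. Fix smooth nonnegative partitions of unity $(\phi_Q)_{Q\in\cD_j}$ with $\operatorname{supp}\phi_Q\subseteq3Q$ and $|\nabla^l\phi_Q|\lesssim2^{jl}$. Let $p_Qf$ be the Taylor polynomial of $f$ at $x_Q$, of degree $s-1$ if $2^j>\rho$ and of degree $0$ otherwise. Put
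\[
A_jf=\sum_{Q\in\cD_j}\phi_Q\,p_Qf,\qquad A_{-1}=0,\qquad\Delta_j=A_j-A_{j-1}.
\]
For $f\in\cS$, Taylor's formula shows that $f-p_Qf$ is $j$-small on any fixed dilate of $Q$. Thus $f-A_jf$ is $j$-small.

For $j\ge1$ we have $\Delta_jf=\sum\phi_{Q'}\phi_{Q''}(p_{Q'}f-p_{Q''}f)$, summed over $Q'\in\cD_j$ and $Q''\in\cD_{j-1}$. The polynomials that occur on $3Q$ are bounded there by $C\omega_j$. Expanding them in monomials of $2^j(x-x_Q)$ gives
\begin{equation}\label{eq:atoms}
\phi_Q\Delta_jf=\omega_j\sum_{\psi\in\cA_Q}c_\psi(f)\,\psi,\qquad|c_\psi(f)|\lesssim1\qquad(Q\in\cD_j).
\end{equation}
Here $\cA_Q$ is a set of at most $C$ functions that does not depend on $f$. They are supported in $3Q$ and satisfy $|\psi|\lesssim1$ and $\Lip(\psi)\lesssim2^j$. Such an expansion clearly holds for $j=0$ as well. Writing $|\sigma|_Q=\sum_{\psi\in\cA_Q}|\sigma(\psi)|$, we obtain
\begin{equation}\label{eq:besov}
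\|\sigma\|\lesssim\sum_{j\ge0}\omega_j\sum_{Q\in\cD_j}|\sigma|_Q .
\end{equation}
For measures on $E$, only the $O(2^{jd})$ cubes with $3Q\cap E\ne\emptyset$ contribute.

Next we bound the error of independent samples from below. Let
\[
\alpha=\frac{d+2}{2(d+4)}<\frac12,\qquad\Theta(u)=\min\{u,u^\alpha\}.
\]

\begin{lemma}\label{lem:low}
For all $m>0$ we have $\sum_{j\ge0}\omega_j\sum_{Q\in\cD_j}\Theta(m\nu(3Q))\lesssim\cR(m)$.
\end{lemma}

\begin{proof}
Put $\lambda=m\nu$, and write $\omega_Q=\omega_j$ for $Q\in\cD_j$. As $\Theta$ is subadditive, we may replace $3Q$ by $Q$. Call a cube $Q$ of positive mass \emph{dominant} if $\lambda(Q')\le2\lambda(Q)$ for all dyadic cubes $Q'\subseteq5Q$ of the same size. Starting from any cube of positive mass, move to such a $Q'$ of more than twice the mass for as long as possible. This ends at a dominant cube. In $i$ moves the value of $\Theta$ grows by a factor of at least $2^{\alpha i}$, and at most $(4i+1)^d$ cubes reach a given cube in $i$ moves. It therefore suffices to sum over dominant cubes.

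Fix $U\ge1$ and let $\mathcal F$ be the family of dominant cubes with $\lambda(Q)\le U$. Going from large cubes to small ones, select greedily a subfamily $\mathcal F'$ for which the sets $3Q$ are disjoint. Each cube of $\mathcal F$ lies in $5Q$ for some $Q\in\mathcal F'$ that is at least as large. Since $\omega_{j+1}\le\omega_j/2$,
\[
\sum_{Q\in\mathcal F}\omega_Q\lambda(Q)\le2\sum_{Q\in\mathcal F'}\omega_Q\lambda(5Q)\lesssim\sqrt U\sum_{Q\in\mathcal F'}\omega_Q\min\{\lambda(Q),\lambda(Q)^{1/2}\}.
\]
Let $h_Q$ be a rescaled bump function that equals $1$ on $Q$ and is supported in $3Q$. Every finite sum $\sum\pm\omega_Qh_Q$ over cubes of $\mathcal F'$ belongs to $C\cS$. By Lemma~\ref{lem:poi}(iv), the right-hand side is thus $\lesssim\sqrt U\cR(m)$.

The choice $U=1$ handles the cubes with $\lambda(Q)\le1$. The cubes with $2^{i-1}<\lambda(Q)\le2^i$ contribute $\lesssim2^{i(\alpha-1)}2^{i/2}\cR(m)$, which is summable over $i\ge1$.
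\end{proof}

It follows that the unnormalized error of a sparse sample is small. This is what will allow us to deal with repeated visits of the chain to a cube.

\begin{lemma}\label{lem:growth}
For all $m\ge1$ and $p\in(0,1]$ we have $\cR(pm)\lesssim p^\alpha\cR(m)$.
\end{lemma}

\begin{proof}
If $pm\le1$, then $\cR(pm)\le pm\le\sqrt{pm}\lesssim\sqrt p\,\cR(m)$. Otherwise let $l=\lceil pm\rceil$ and $L=\lceil1/p\rceil$, so that $lL\le4m$. By Lemma~\ref{lem:poi}(i) it is enough to prove $\cR(l)\lesssim L^{-\alpha}\cR(lL)$.

Take independent samples $(Y_i^a)_{i\le l}$ from $\nu$, for $a=0,\ldots,L$. Match each sample with $a\ge1$ to the sample with $a=0$, as follows. Pair off equal points first. Then pair off as many points as possible within each dyadic cube, going from small cubes to large ones, and match the rest arbitrarily. Relabel so that $Y_i^a$ is the partner of $Y^0_i$. The number of pairs with exactly one point in a dyadic cube $Q'$ equals the absolute difference of the two sample counts in $Q'$. Its mean is at most $(2l\nu(Q'))^{1/2}$. Let
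\[
\sigma_1=\sum_{a=1}^L\sum_{i=1}^l\eps_{ia}\delta_{Y_i^a},\qquad\sigma_2=\sum_{i=1}^l\Bigl(\sum_{a=1}^L\eps_{ia}\Bigr)\delta_{Y^0_i}.
\]
Lemma~\ref{lem:poi}(iii) gives $\E\|\sigma_1\|\le2\cR(lL)$. Averaging over the absolute values of the inner sums gives $\E\|\sigma_2\|\gtrsim\sqrt L\,\cR(l)$.

Let $Q\in\cD_j$, $\psi\in\cA_Q$ and $u=l\nu(3Q)$. Divide $3Q$ into cubes of $\cD_{j+b}$, where $b\ge0$. On each of them $\psi$ oscillates by at most $C2^{-b}$. We distinguish pairs that lie in one such cube from pairs that do not, and apply the Cauchy--Schwarz inequality to the latter. This yields
\[
\E\sum_{i=1}^l\bigl(\psi(Y_i^a)-\psi(Y_i^0)\bigr)^2\lesssim4^{-b}u+2^{bd/2}\sqrt u .
\]
For $u\ge1$ we choose $2^b$ of order $u^{1/(d+4)}$, and the bound becomes $Cu^{2\alpha}$. For $u<1$ the left-hand side is trivially $\lesssim u\le u^{2\alpha}$. Together with the obvious first moment bound,
\[
\E|\sigma_1-\sigma_2|_Q\lesssim\min\{Lu,\sqrt L\,u^\alpha\}\le L^{1/2-\alpha}\Theta(Lu).
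\]
Now \eqref{eq:besov} and Lemma~\ref{lem:low} give $\E\|\sigma_1-\sigma_2\|\lesssim L^{1/2-\alpha}\cR(lL)$. Hence $\sqrt L\,\cR(l)\lesssim L^{1/2-\alpha}\cR(lL)$.
\end{proof}

\subsection{Upper bound on a bounded state space}

From now on $\theta=2^{-10d}$. Let $K$ be a $\theta$-contraction on $E$ with invariant measure $\nu$, and let $(Z_i)$ be the stationary chain. Given $T\in\N$, call a dyadic cube $Q$ \emph{$T$-sticky} if
\[
\sum_{t=1}^TK^t(x,7Q)>\frac12\qquad\text{for some }x\in7Q\cap E .
\]

\begin{lemma}\label{lem:sticky}
\begin{enumerate}[(i)]
\item The number of $T$-sticky cubes in $\cD_j$ is at most $CT^22^{j/2}$.
\item Suppose that $Q$ is not $T$-sticky, and consider a time window of at most $T$ steps. Let $\Xi_l$ be the Dirac mass at the position of the $l$-th last visit to $7Q$ in this window, or zero if there are fewer than $l$ visits. Then $\E\Xi_l\le2^{1-l}T\nu$.
\end{enumerate}
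\end{lemma}

\begin{proof}
(i) If $Q\in\cD_j$ is $T$-sticky, there are $x\in7Q\cap E$ and $t\le T$ with $K^t(x,7Q)>1/(4t^2)$. Put $r_j=14\sqrt d\,2^{-j}$ and let $r\ge r_j$. Choose a function $h$ with $\one_{B(x,r/2)}\le h\le\one_{B(x,r)}$ and $\Lip(h)\le2/r$. Then $h=1$ on $7Q$. For $y\in E\cap B(x,64^tr)$, contractivity gives
\[
K^th(y)\ge\frac1{4t^2}-2(64\theta)^t\ge\frac1{8t^2}.
\]
Since $\nu(K^th)=\nu(h)$, we conclude that
\[
\nu(B(x,r))\ge\frac{\nu(B(x,64^tr))}{8t^2}\qquad\text{for every }r\ge r_j .
\]
Starting from $r_j$ and applying this $\lceil j/(6t)\rceil$ times, we reach a ball that contains $E$. As $8t^2\le8^t$,
\[
\nu(B(x,r_j))\ge(8t^2)^{-1-j/(6t)}\ge\frac{2^{-j/2}}{8T^2}.
\]
The balls $B(x,r_j)$ that belong to different cubes of $\cD_j$ have bounded overlap, and (i) follows.

(ii) From any point of $7Q\cap E$, the probability of returning to $7Q$ within $T$ steps is at most $1/2$. Given $Z_i=x\in7Q$, the strong Markov property therefore bounds the probability of $l-1$ further visits in the window by $2^{1-l}$. It remains to sum over the times $i$ in the window.
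\end{proof}

For $m\in\N$ define
\[
T_0=\max\{30,\lceil\log_2m\rceil\},\qquad T_{i+1}=\lceil6\log_2T_i\rceil .
\]
This sequence is non-increasing and reaches the fixed point $30$ after $O(\log^*m)$ steps. The following estimate is the core of the paper.

\begin{prop}\label{prop:bounded}
For all $m\in\N$ and all integers $k\ge0$,
\[
\E\Bigl\|\sum_{i=1}^m(\delta_{Z_i}-\nu)\Bigr\|\lesssim k\,\cR(m)+\sum_{j=0}^{T_k}\omega_j\min\bigl\{m,(m2^{jd})^{1/2}\bigr\}.
\]
\end{prop}

\begin{proof}
The term $j=0$ equals $\sqrt m$, so errors of this order are admissible.

\emph{Step 1: independent blocks.} Let $B=\lfloor m/(2T_0)\rfloor$. Divide the sum into $2B$ blocks of length $T_0$ and a remainder, whose norm is $\lesssim T_0\lesssim\sqrt m$. We treat the odd and the even blocks separately. The norm of the sum over the odd blocks is $C$-Lipschitz in each point. Given the previous odd blocks, the law of the first point of the next one is within $8\theta^{T_0}$ of $\nu$ in $W_1$. By Lemma~\ref{lem:lip}, restarting the chain from $\nu$ at that time changes the expected norm by at most $C\theta^{T_0}\le C/m$. We do this for one block after another, and likewise for the even blocks. It remains to bound $\E\|\sigma\|$ for
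\[
\sigma=\sum_{b=1}^B(\zeta_b-T_0\nu),
\]
where the $\zeta_b$ are independent copies of $\sum_{i=1}^{T_0}\delta_{Z_i}$.

\emph{Step 2: single scales.} Let $Q\in\cD_j$ and $\psi\in\cA_Q$. For $t>j$, \eqref{eq:mix} gives
\[
|\operatorname{Cov}(\psi(Z_0),\psi(Z_t))|\lesssim\nu(3Q)(2\theta)^t .
\]
For $t\le j$ we have $|\psi|\lesssim h$ for a $2^t$-Lipschitz function $h$ with $0\le h\le\one_{B(x_Q,C2^{-t})}$. Applying \eqref{eq:mix} to $h$ bounds the covariance in absolute value by $C\nu(3Q)(\nu(h)+(2\theta)^t)$. Therefore
\[
\E\,\sigma(\psi)^2\lesssim m\,\nu(3Q)\,V_Q,\qquad V_Q=1+\sum_{t=0}^j\nu(B(x_Q,C2^{-t})).
\]
We have $V_Q\le j+2$. The sum of $V_Q$ over the cubes with $3Q\cap E\ne\emptyset$ is $\lesssim\sum_{t\le j}2^{(j-t)d}\lesssim2^{jd}$. Also $\E|\sigma(\psi)|\lesssim m\nu(3Q)$. With the Cauchy--Schwarz inequality we get
\begin{equation}\label{eq:level}
\E|\sigma|_Q\lesssim\sqrt{m(1+j)},\qquad\sum_{Q\in\cD_j}\E|\sigma|_Q\lesssim\min\bigl\{m,(m2^{jd})^{1/2}\bigr\}.
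\end{equation}
By \eqref{eq:atoms}, $\E\|\sigma A_{T_k}\|$ is thus bounded by a multiple of the sum over $j$ in the proposition. Moreover, $|\sigma(f-A_{T_0}f)|\lesssim m2^{-T_0}\le1$ for $f\in\cS$. So it suffices to show that
\begin{equation}\label{eq:band}
\E\|\sigma(A_T-A_J)\|\lesssim\cR(m)\qquad\text{for }T=T_i,\ J=T_{i+1},\ i\ge0 .
\end{equation}

\emph{Step 3: localization.} Let $\cK_j$ be the set of $T$-sticky cubes in $\cD_j$. Put $\chi_J=1$, and $\chi_j=\sum_{Q\in\cK_j}\phi_Q$ for $J<j\le T$. If $Q\in\cK_j$, $Q'\in\cD_{j-1}$ and $3Q\cap3Q'\ne\emptyset$, then $7Q\subseteq7Q'$, so $Q'$ is sticky too. Hence $\chi_{j-1}\chi_j=\chi_j$, and $\chi_{j-1}-\chi_j=\chi_{j-1}\sum_{Q\in\cD_j\setminus\cK_j}\phi_Q$. Summation by parts gives
\begin{equation}\label{eq:split}
A_Tf-A_Jf=\sum_{j=J+1}^T\chi_j\Delta_jf+\sum_{j=J+1}^T\ \sum_{Q\in\cD_j\setminus\cK_j}R_Qf,
\end{equation}
where $R_Qf=\chi_{j-1}\phi_Q\,(A_Tf-A_{j-1}f)$. By \eqref{eq:atoms}, \eqref{eq:level} and Lemma~\ref{lem:sticky}(i), the first sum contributes to \eqref{eq:band} at most a multiple of
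\[
\sum_{j>J}2^{-j}\,T^22^{j/2}\sqrt{m(1+j)}\lesssim T^22^{-J/3}\sqrt m\le\sqrt m\lesssim\cR(m).
\]
Below, $\sum_Q$ runs over the cubes in the second sum of \eqref{eq:split} with $3Q\cap E\neq\emptyset$. We have to show that $\sum_Q\E\|\sigma R_Q\|\lesssim\cR(m)$.

For $f\in\cS$ the function $R_Qf$ is $j$-small and supported in $3Q$. If $R_Qf(x)\ne0$, then $\chi_{j-1}(x)>0$ and $\chi_j(x)<1$. The latter forces $\chi_l(x)=0$ for all $l>j$. So at most two values of $j$, and boundedly many cubes, contribute at any point. Consequently $\sum_QR_Qf_Q\in C\cS$ for \emph{any} choice of functions $f_Q\in\cS$. This means that
\begin{equation}\label{eq:add}
\sum\nolimits_Q\|\sigma'R_Q\|\lesssim\|\sigma'\|\qquad\text{for every finite signed measure }\sigma'\text{ on }E.
\end{equation}

\emph{Step 4: the case $T=T_0$.} Fix $Q$ and write the restriction of $\zeta_b$ to $7Q$ as $\sum_{l\ge1}\Xi_{b,l}$, as in Lemma~\ref{lem:sticky}(ii). For fixed $l$ these measures are independent, and $\sum_b\E\Xi_{b,l}\le2^{-l}m\nu$. Symmetrization and Lemma~\ref{lem:poi}(ii) give
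\[
\E\|\sigma R_Q\|\le4\sum_{l\ge1}\E\|\Pi_{2^{-l}m\nu}R_Q\| .
\]
By \eqref{eq:add} and Lemma~\ref{lem:growth}, the sum over $Q$ is $\lesssim\sum_l\cR(2^{-l}m)\lesssim\cR(m)$.

\emph{Step 5: the case $T=T_i$ with $i\ge1$.} Now $M=2^{Td}\le(2T_0^6)^d$ is bounded by a power of $\log(2m)$, up to a constant. This allows us to compare covariance matrices. There are $O(M)$ cubes $Q$; fix one of them. Insert \eqref{eq:atoms} into $R_Qf=\chi_{j-1}\phi_Q\sum_{l=j}^T\Delta_lf$ and use $\omega_l2^l\le1$. We find that on $E$
\[
R_Qf=\sum\nolimits_ac_a(f)h_a\qquad(f\in\cS),
\]
with $O(M)$ terms and $|c_a(f)|\lesssim1$. The functions $h_a$ do not depend on $f$, are supported in $3Q$, and satisfy $\|h_a\|_\infty+\Lip(h_a)\lesssim1$.

Let $h=\sum u_ah_a$ for a vector $u$. By Lemma~\ref{lem:sticky}(ii), the sum of $h(Z_t)$ over a window of at most $T$ steps has $L^2$-norm at most
\[
\sum\nolimits_l\bigl(2^{1-l}T\nu(h^2)\bigr)^{1/2}\lesssim\bigl(T\nu(h^2)\bigr)^{1/2}.
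\]
Divide a block into at most $2T_0/T$ consecutive windows of length $T$, the last one possibly shorter. We use the preceding bound for equal or adjacent windows, and \eqref{eq:mix} for all other pairs of times. Since $\|h\|_\infty\Lip(h)\lesssim M|u|^2$, this gives
\begin{equation}\label{eq:cov}
\var(\zeta_1(h))\lesssim T_0\bigl(\nu(h^2)+\theta^TM|u|^2\bigr).
\end{equation}

Let $Y_1,\ldots,Y_m$ be an independent sample from $\nu$. Define the vectors $v_b=((\zeta_b-T_0\nu)(h_a))_a$ and $v'_l=(h_a(Y_l))_a$, and the matrices $\Sigma=\sum_bv_bv_b^\top$ and $\Sigma'=\sum_lv_l'(v_l')^\top$. By independence, every entry of $\Sigma$ and $\Sigma'$ has standard deviation $\lesssim T_0^2\sqrt m$. By \eqref{eq:cov}, $\E\Sigma\le C\,\E\Sigma'+Cm\theta^TM\,I$ as quadratic forms. Bounding operator norms by Hilbert--Schmidt norms, we obtain a random variable $\delta\geq0$ with
\[
\Sigma\le C\Sigma'+\delta^2I,\qquad\E\delta^2\lesssim m\theta^TM+MT_0^2\sqrt m .
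\]
Given the blocks and the sample, $\Sigma$ and $\Sigma'$ are the covariances of the Gaussian vectors $\sum g_bv_b$ and $\sum g_lv_l'$. The expected seminorm of a centered Gaussian vector increases with its covariance. We apply this to the seminorm $v\mapsto\sup_{f\in\cS}|\sum c_a(f)v_a|\lesssim\sum|v_a|$ and get
\[
\E\|\sigma R_Q\|\lesssim\E\Bigl\|\Bigl(\sum_{l=1}^mg_l\delta_{Y_l}\Bigr)R_Q\Bigr\|+M\,\E\delta .
\]
Summed over $Q$, the last term gives at most $C(M^5\theta^Tm+M^5T_0^2\sqrt m)^{1/2}\lesssim\sqrt m$, because $M^5\theta^T\le1$. For the first term we use \eqref{eq:add}, then $|g_l|=\int_0^\infty\one_{|g_l|>t}\,\dx t$, and finally Lemmas~\ref{lem:poi}(ii) and~\ref{lem:growth}. Its sum over $Q$ is at most a multiple of
\[
\E\Bigl\|\sum_{l=1}^mg_l\delta_{Y_l}\Bigr\|\le2\int_0^\infty\cR\bigl(m\,\prob(|g_1|>t)\bigr)\,\dx t\lesssim\cR(m).
\]
This proves \eqref{eq:band}.
\end{proof}

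\subsection{Upper bound for the expectation}

We return to $\R^d$ and begin with a reduction. Let $\theta_0=\theta/66$ and $\tau=\lceil\log(D/\theta_0)/(1-\kappa)\rceil$, so that $P^\tau$ is a $\theta_0$-contraction. Split $\{1,\ldots,n\}$ into residue classes modulo $\tau$. For $1\le i\le\min\{\tau,n\}$ the class of $i$ has $n_i$ elements, where $N\lesssim n_i\le N$. Along this class we see a chain with kernel $P^\tau$ started from $\gamma_0P^i$. Let $\tilde\mu_l$ be the empirical measure of $l$ steps of the stationary chain with kernel $P^\tau$. The triangle inequality and Lemma~\ref{lem:lip} give
\[
\E\,d_s(\mu,\mu_n)\le\sum_i\frac{n_i}n\,\E\,d_s(\mu,\tilde\mu_{n_i})+\frac Cn\sum_iW_1(\gamma_0P^i,\mu),
\]
and the last term is $\lesssim W_1(\gamma_0,\mu)/n'$. Each of our claimed bounds grows by at most a constant factor when $N$ is replaced by $n_i$. For the upper bounds \emph{we may therefore assume that $(X_i)$ is stationary and that $P$ is a $\theta_0$-contraction, and prove them with $n$ in place of $N$.}

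Let $w(r)=\min\{r,r^s\}$ and $M_1=\int|x|\,\dx\mu$, and choose $\ell_0\in\Z$ with $2^{\ell_0}\ge M_1$. Fix a smooth function $\xi$ with $\one_{B(0,1)}\le\xi\le\one_{B(0,2)}$. Define
\[
\xi_{\ell_0}=\xi(2^{-\ell_0}\cdot),\qquad\xi_\ell=\xi(2^{-\ell}\cdot)-\xi(2^{1-\ell}\cdot)\quad(\ell>\ell_0),
\]
so that $\sum_\ell\xi_\ell=1$. Let $E_{\ell_0}=B(0,2^{\ell_0+2})$, and $E_\ell=\{2^{\ell-2}\le|x|\le2^{\ell+2}\}$ for $\ell>\ell_0$. Choose functions $\eta_\ell$ with $0\le\eta_\ell\le\one_{E_\ell}$ and $\Lip(\eta_\ell)\le2^{2-\ell}$ that equal $1$ on the support of $\xi_\ell$. Put
\[
a_\ell=\mu(\eta_\ell),\qquad m_\ell=na_\ell,\qquad\rho_\ell=\max\{1,2^\ell\}.
\]
Indices with $a_\ell=0$ are discarded. For a given $\ell$, we mark each time $i\ge1$ with probability $\eta_\ell(X_i)$, using independent uniform variables.

\begin{lemma}\label{lem:induced}
The successive positions at the marked times form a Markov chain on $E_\ell$. Its kernel $K$ is a $\theta$-contraction with invariant measure $\eta_\ell\mu/a_\ell$. The number $V$ of marked times in $\{1,\ldots,n\}$ satisfies $\E V=m_\ell$ and $\var V\lesssim m_\ell$.
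\end{lemma}

\begin{proof}
Write $\eta=\eta_\ell$. For $x\in E_\ell$, \eqref{eq:mix} gives $|P^t\eta(x)-a_\ell|\le\theta_0^t\Lip(\eta)(|x|+M_1)\lesssim\theta_0^t$. Thus $\sum_{i\le n}\eta(X_i)$ has variance $\lesssim m_\ell$, and so does $V$. By Lemma~\ref{lem:lip}, $n^{-1}\sum_{i\le n}\eta(X_i)\to a_\ell$ in $L^1$ from every starting point. So there are almost surely infinitely many marks, and the marked positions form a Markov chain by the strong Markov property.

Let $f$ be $1$-Lipschitz on $E_\ell$. After adding a constant, we can extend it to a $1$-Lipschitz function on $\R^d$ with values in $[0,2^{\ell+3}]$. Define $u_0=0$ and $u_{t+1}=P(\eta f+(1-\eta)u_t)$. Then $u_t(x)$ increases to $Kf(x)$, the mean of $f$ at the first marked position when $X_0=x$. As $|f-u_t|\le2^{\ell+3}$,
\[
\Lip(u_{t+1})\le\theta_0\bigl(1+\Lip(u_t)+2^{\ell+3}\Lip(\eta)\bigr)\le\theta_0(33+\Lip(u_t)).
\]
Hence $\Lip(Kf)\le66\theta_0=\theta$. Integrating $Kf=P(\eta f+(1-\eta)Kf)$ against $\mu$ gives $\mu(\eta Kf)=\mu(\eta f)$, which is the invariance.
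\end{proof}

Rescale this chain by $2^{-\ell}$, and denote the rescaled invariant measure by $\nu_\ell$. We are then in the setting of Proposition~\ref{prop:bounded}, with $\nu=\nu_\ell$ and $\rho=\rho_\ell$. Write $\cR_\ell$ for the corresponding function $\cR$, and $H_\ell$ for the left-hand side of that proposition with $m=\lceil m_\ell\rceil$.

\begin{lemma}\label{lem:shells}
We have
\[
n\,\E\,d_s(\mu,\mu_n)\lesssim\sup_{\Lip(h)\le1}n\,\E|\mu_n(h)-\mu(h)|+\sum_{\ell\ge\ell_0}w(2^\ell)\min\{m_\ell,\ H_\ell+\sqrt{m_\ell}\}.
\]
If $\ell_0\ge0$, the first term can be omitted.
\end{lemma}

\begin{proof}
Let $f\in C^s_1$ with $f(0)=0$. If $\ell_0\ge0$, put $p=0$. Otherwise let $p$ be $\xi$ times the Taylor polynomial of $f$ of degree $s-1$ at $0$. Then $p$ is a combination, with bounded coefficients, of finitely many fixed Lipschitz functions, and this accounts for the first term. By Taylor's formula,
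\[
\xi_\ell\,(f-p)=w(2^\ell)f_\ell(2^{-\ell}\cdot)\qquad\text{with }f_\ell\in C\cS_{\rho_\ell}.
\]
This function vanishes unless $\eta_\ell=1$. Let $Z_1,Z_2,\ldots$ be the rescaled marked positions, with kernel again denoted by $K$, and let $S_t=\sum_{i\le t}(\delta_{Z_i}-\nu_\ell)$. Then
\[
n(\mu_n-\mu)\bigl(f_\ell(2^{-\ell}\cdot)\bigr)=S_V(f_\ell)+(V-m_\ell)\nu_\ell(f_\ell).
\]
The expected supremum over $f$ of the absolute value is trivially $\lesssim m_\ell$, which settles the case $m_\ell\le1$. By Lemma~\ref{lem:induced} it remains to prove $\E\|S_V\|\lesssim H_\ell+1$.

Let $\cG_t$ be the history of the original chain and its marks up to the $t$-th marked time. Then $\{V\ge t\}\in\cG_t$, so $V+1$ is a stopping time. Put $m=\lceil m_\ell\rceil$, and let $V'$ be the least multiple of $m$ that is at least $V+1$. By \eqref{eq:mix},
\[
\E[S_{V'}-S_{V+1}\mid\cG_{V+1}]=\sum_{t=1}^{V'-V-1}\bigl(K^t(Z_{V+1},\cdot)-\nu_\ell\bigr)
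\]
has norm at most $C$. Jensen's inequality and Lemma~\ref{lem:lip} now give
\begin{align*}
\E\|S_V\|\le C+\E\|S_{V'}\|&\le C+\sum_{b\ge0}\E\bigl[\one_{V\ge bm}\|S_{(b+1)m}-S_{bm}\|\bigr]\\
&\le C+(1+\E V/m)(H_\ell+C).
\end{align*}
Since $\E V\le m$, the proof is complete.
\end{proof}

It remains to compare the terms that arise in Lemma~\ref{lem:shells} with $e_s(n)$.

\begin{lemma}\label{lem:compare}
Suppose that $\mu$ has mean zero and that $0<M_1\le2^{\ell_0}<2M_1$. Then
\[
\sum_{\ell\ge\ell_0}w(2^\ell)\cR_\ell(m_\ell)\lesssim n\,e_s(n),\qquad\sup_{\Lip(h)\le1}\E|\mu_n(h)-\mu(h)|\lesssim e_s(n).
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|_0$ be the seminorm dual to $\cS^0=\{f\in C^s_1\colon f(0)=0\}$, and let $L=(\sum_{i\le n}|Y_i|^2)^{1/2}$ for an independent sample from $\mu$. We have $\E\|\sum\eps_i(\delta_{Y_i}-\mu)\|_0\le2ne_s(n)$. Testing with the coordinate functions, and using the inequalities of Khintchine and Jensen, we get
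\[
\sqrt n\,M_1\le\E L\lesssim n\,e_s(n).
\]
Since $\|\mu\|_0\lesssim M_1$, Lemma~\ref{lem:poi}(iii) now yields $\E\|\Pi_{n\mu}\|_0\lesssim ne_s(n)$.

Let $\tilde\xi$ be smooth, equal to $1$ for $1/4\le|x|\le4$, and zero unless $1/8\le|x|\le8$. For any functions $f_\ell\in\cS_{\rho_\ell}$, every finite sum $\sum_{\ell>\ell_0}w(2^\ell)(\tilde\xi f_\ell)(2^{-\ell}\cdot)$ lies in $C\cS^0$. As $\eta_\ell\mu\le\mu$, Lemma~\ref{lem:poi}(i) shows that the terms with $\ell>\ell_0$ add up to at most $C\E\|\Pi_{n\mu}\|_0$. For $\ell=\ell_0$ we use that $w(2^\ell)(f_\ell(2^{-\ell}\cdot)-f_\ell(0))\in C\cS^0$. The constant $f_\ell(0)$ contributes at most $2^{\ell_0}\sqrt n\le2\sqrt nM_1$. This proves the first inequality.

For the second let $u=\sum_{t\ge0}(P^th-P^th(0))$. Then $|u(x)|\le2|x|$ and $u-Pu=h-\mu(h)$, so
\[
n(\mu_n-\mu)(h)=\sum_{i=1}^n\bigl(u(X_{i+1})-Pu(X_i)\bigr)+u(X_1)-u(X_{n+1}).
\]
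Put $R=2\E L$. In the martingale, split $u$ into $u\one_{|x|\le R}$ and $u\one_{|x|>R}$. Estimating the first part in $L^2$ and the second in $L^1$ gives
\[
n\,\E|(\mu_n-\mu)(h)|\lesssim(\E U)^{1/2}+n\int_{|x|>R}|x|\,\dx\mu+M_1,\qquad U=\sum_{i\le n}|Y_i|^2\one_{|Y_i|\le R}.
\]
We have $\prob(U\le R^2)\ge\prob(L\le R)\ge1/2$ and $\var U\le R^2\E U$. Chebyshev's inequality then gives $\E U\le4R^2$. By considering the disjoint events that $Y_i$ is the only sample point outside $B(0,R)$, we also find $\E L\ge\frac n2\int_{|x|>R}|x|\,\dx\mu$. So all three terms are $\lesssim\E L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By translation invariance we may assume that $\mu$ has mean zero. If $M_1=0$, the stationary chain is constant and there is nothing to prove. Otherwise choose $\ell_0$ as in Lemma~\ref{lem:compare}.

For $m_\ell\le1$ we have $m_\ell\lesssim\cR_\ell(m_\ell)$ by \eqref{eq:root}. For $m_\ell>1$ we apply Proposition~\ref{prop:bounded} with $m=\lceil m_\ell\rceil\le n$, noting that $\sqrt m\lesssim\cR_\ell(m)\le2\cR_\ell(m_\ell)$. There is some $k\lesssim\log^*n$ with $T_k=30$. Therefore
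\[
\min\{m_\ell,\ H_\ell+\sqrt{m_\ell}\}\lesssim(\log^*n)\,\cR_\ell(m_\ell),
\]
and (i) follows from Lemmas~\ref{lem:shells} and~\ref{lem:compare}.

For (ii) we use the proposition with $k+1$ in place of $k$. Its sum over $j$ is $\lesssim\sqrt m\,T_k^{3d}$. Since $T_k=O(\log^{(k+1)}n)$, this is at most $C_k\sqrt{m_\ell}\log^{(k)}n$. The moment condition gives $\sum_\ell w(2^\ell)\sqrt{a_\ell}<\infty$, and we conclude as before.
\end{proof}

\subsection{Moment conditions and lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:mom}(i) and (ii)]
We keep the reduction and the notation of the previous subsection, without translating $\mu$. Since $M_1\lesssim1$, we can take $0\le\ell_0\lesssim1$. We first show that
\begin{equation}\label{eq:H}
H_\ell\lesssim\rho^{s-1}m\,G_{d,s}(m),\qquad\text{where }\rho=2^\ell,\ m=\lceil m_\ell\rceil .
\end{equation}
Note that $\omega_j\le\rho^{s-1}2^{-js}$. For $d\ne2s$, \eqref{eq:H} follows from Proposition~\ref{prop:bounded} with $k=0$ by summing geometric series.

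For $d=2s$ we take $k=1$. The sum over $j$ is then $\lesssim\rho^{s-1}T_1\sqrt m$, and $T_1\lesssim\sqrt{\log(2m)}$. We bound $\cR_\ell(m)$ by the Fourier argument of \cite{Kloeckner,BL}. Multiply $f\in\cS_\rho$ by a fixed cutoff function that equals $1$ on $B(0,4)$ and is supported in $(-5,5)^d$, and extend it periodically. Its Fourier coefficients satisfy $\sum_{z\in\Z^d}(1+|z|)^{2s}|\hat f(z)|^2\lesssim\rho^{2s-2}$. Its Fej\'er mean of order $m$ approximates it uniformly within $C\log(2m)/m$. The Cauchy--Schwarz inequality gives
\[
\cR_\ell(m)\lesssim\log(2m)+\rho^{s-1}\Bigl(m\sum_{\|z\|_\infty\le m}(1+|z|)^{-d}\Bigr)^{1/2}\lesssim\rho^{s-1}\sqrt{m\log(2m)},
\]
which proves \eqref{eq:H}.

For (i) we may assume $r=s$, because $d_s\le d_r$. By \eqref{eq:H}, the terms in Lemma~\ref{lem:shells} with $\ell=\ell_0$ or $2^{\ell-2}\le R$ add up to at most $CR^snG_{d,s}(n)$. The other terms are bounded by
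\[
n\sum2^\ell a_\ell\lesssim n\int_{|x|>R}|x|\,\dx\mu\le\frac{nR}{\Phi(R)},
\]
since $\Phi(x)/x$ is non-decreasing.

In (ii) we have $a_\ell\lesssim2^{-\ell q}$. If $d=2s<q$, then Lemma~\ref{lem:shells} and \eqref{eq:H} give
\[
\E\,d_s(\mu,\mu_n)\lesssim\sum\nolimits_\ell2^{\ell s}\sqrt{a_\ell}\,G_{d,s}(n)\lesssim G_{d,s}(n).
\]
In general, Proposition~\ref{prop:bounded} with $k=0$ gives $\E\,d_s(\mu,\mu_n)\lesssim\sum_{\ell,j}t_{\ell j}$, where
\[
t_{\ell j}=w(2^{\ell-j})\min\bigl\{a_\ell,(a_\ell2^{jd}/n)^{1/2}\bigr\}\lesssim n^{-b}\,w(2^{\ell-j})\,2^{jdb-\ell q(1-b)}
\]
for every $b\in[0,1/2]$. With $y=2^{(d+q)\min\{\ell,j\}}$, the right-hand side equals
\[
n^{-b}\,y^{\,b-q/(d+q)}\cdot
\begin{cases}
z^{\,b-(q-1)/q},\quad z=2^{q(\ell-j)},&\text{if }\ell\ge j,\\
z^{\,b-s/d},\quad z=2^{d(j-\ell)},&\text{if }\ell<j.
\end{cases}
\]
In each of the two regions, $y$ and $z$ run through geometric progressions. The sum converges if $b<\beta$, and also for $b=1/2$ if $1/2$ is the unique minimum.

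Now suppose that one of the other three numbers is the unique minimum. In a region where it does not occur we take $b=\beta$. In a region where it occurs, say in the exponent of $y$, we write $n^{-b}y^{b-\beta}=n^{-\beta}(y/n)^{b-\beta}$. We take $b=\beta+\delta$ for $y\le n$ and $b=\beta-\delta$ for $y>n$, with $\delta>0$ small. Then the sums over $y$ and $z$ are both bounded, and the total is $\lesssim n^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}(iii)]
Let $R\ge1$ and $a=(2\sqrt d\,R)^{-q}$. Let $\mu$ spread the mass $a$ uniformly over $[R,2R]^d\cup[-2R,-R]^d$ and put the rest at $0$. Then $\mu$ has mean zero and $\int|x|^q\,\dx\mu\le1$.

Divide $[R,2R]^d$ into $2^{jd}$ equal cubes. In each of them take a bump function that equals $w(R2^{-j})$ on the concentric cube of half the side. All signed sums of these bumps lie in $C\cS^0$. The proof of Lemma~\ref{lem:compare} shows that $Ne_s(N)\gtrsim\E\|\Pi_{N\mu}\|_0$. So Lemma~\ref{lem:poi}(iv) gives
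\[
e_s(N)\gtrsim w(R2^{-j})\min\bigl\{a,(a2^{jd}/N)^{1/2}\bigr\}.
\]
Choosing $(R,2^j)$ of order $(1,1)$, $(1,N^{1/d})$, $(N^{1/(d+q)},N^{1/(d+q)})$ or $(N^{1/q},1)$ produces the four exponents in the definition of $\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The kernel $P(x,\cdot)=\kappa\delta_x+(1-\kappa)\mu$ satisfies Assumption~\ref{ass:contr} with $D=1$. For the stationary chain we can write $\mu_n=\sum_{i=1}^Mp_i\delta_{Y_i}$. Here $M-1$ is binomial with parameters $n-1$ and $1-\kappa$, and $M$ and the weights $p_i$ are independent of the sample $(Y_i)$. Averaging over permutations of the weights shows, by convexity, that $\E\,d_s(\mu,\mu_n)\ge\E\,e_s(M)$. Since $\E M\le2N$, we have $\prob(M\le4N)\ge1/2$. Hence $\E\,e_s(M)\ge e_s(4N)/2\ge e_s(N)/8$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKT} M.~Ajtai, J.~Koml\'os, G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4 (1984), 259--264.

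\bibitem{BL} S.~G.~Bobkov, M.~Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.} 31 (2021), 2567--2584.

\bibitem{BLG} E.~Boissard, T.~Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50 (2014), 539--563.

\bibitem{DSS} S.~Dereich, M.~Scheutzow, R.~Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013), 1183--1203.

\bibitem{Dudley} R.~M.~Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40 (1969), 40--50.

\bibitem{FG} N.~Fournier, A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162 (2015), 707--738.

\bibitem{GL} M.~I.~Gordin, B.~A.~Lif\v sic. The central limit theorem for stationary Markov processes. \emph{Soviet Math. Dokl.} 19 (1978), 392--394.

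\bibitem{Kloeckner} B.~R.~Kloeckner. Empirical measures: regularity is a counter-curse to dimensionality. \emph{ESAIM Probab. Stat.} 24 (2020), 408--434.

\bibitem{LLR} M.~R.~Leadbetter, G.~Lindgren, H.~Rootz\'en. \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.

\bibitem{LT} M.~Ledoux, M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Ollivier} Y.~Ollivier. Ricci curvature of Markov chains on metric spaces. \emph{J. Funct. Anal.} 256 (2009), 810--864.

\bibitem{PP} G.~Pag\`es, F.~Panloup. Convergence rate of the occupation measure of classes of ergodic processes toward their invariant distribution in mean Wasserstein distance. arXiv:2605.05986, 2026.

\bibitem{Riekert} A.~Riekert. Convergence rates for empirical measures of Markov chains in dual and Wasserstein distances. arXiv:2101.06936, 2021.

\bibitem{SWWZ} R.~L.~Schilling, J.~Wang, B.~Wu, J.-X.~Zhu. Convergence rates for the $p$-Wasserstein distance of the empirical measures of an ergodic Markov process. arXiv:2512.22935, 2025.

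\bibitem{Schreuder} N.~Schreuder. Bounding the expectation of the supremum of empirical processes indexed by H\"older classes. arXiv:2003.13530, 2020.

\bibitem{Stein} E.~M.~Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{VW} A.~W.~van der Vaart, J.~A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Wang} F.-Y.~Wang. Wasserstein convergence rate for empirical measures of Markov processes. arXiv:2309.04674, 2023.

\end{thebibliography}

\end{document}
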